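\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Tr}{tr}

\title{Tracking drifting least squares at the optimal rate in linear time,\\ with application to bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many online algorithms choose their samples adaptively and need the least squares estimate of a $d$-dimensional parameter after each one. Korda, Prashanth and Munos showed that, under strong convexity, stochastic gradient descent follows this drifting estimate to within $\tilde O(n^{-1/2})$ using $O(d)$ operations per sample. We obtain an error of $O(1/n)$ at the same cost and under the same assumptions, both in expectation and with high probability. The scheme is a subsampled Newton iteration with a delayed correction, and it does not need the strong convexity constant. The rate in $n$ is optimal: no scheme that uses at most $\binom d2-2$ arithmetic operations and comparisons per sample has error $o(1/n)$. Without strong convexity, we prove that a one-pass version tracks the regularised solution for arbitrary adaptively chosen features. This gives a variant of LinUCB that keeps the usual $O(d\sqrt N\log N)$ regret over $N$ rounds and spends $O(Kd\log(KN))$ operations on a round with $K$ arms. It needs no rank, eigenvalue or distributional condition on the arms.
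\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Suppose that a higher level algorithm picks features $x_1,x_2,\ldots\in\R^d$ one at a time and observes $y_n=x_n\tr\theta^*+\xi_n$, where $\theta^*$ is unknown and $\xi_n$ is noise. To pick the next feature it consults the ordinary least squares (OLS) estimate
\begin{equation}\label{eq:ols}
\hat\theta_n=A_n^{-1}\sum_{i=1}^n x_iy_i,\qquad A_n=\sum_{i=1}^n x_ix_i\tr .
\end{equation}
Updating \eqref{eq:ols} by the Sherman--Morrison formula takes order $d^2$ operations per round, whereas reading a sample takes order $d$. We ask how closely $\hat\theta_n$ can be followed at the smaller cost.

\citet{kpm} posed this problem and analysed fOLS-GD, which in each round makes one stochastic gradient step on a uniformly chosen past sample. When the eigenvalues of $A_n/n$ stay above $\mu>0$, their main theorem bounds the tracking error $\|\theta_n-\hat\theta_n\|$ by a quantity of order $\sqrt{d/(\mu n)}\,\log n$ for large $n$. This is as large as the statistical error $\|\hat\theta_n-\theta^*\|$. For problems without the eigenvalue condition they proposed a regularised scheme, fRLS-GD, and a fast version of the LinUCB bandit algorithm. They tested both and left the theory open.

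Our starting point is a Newton iteration. Split time into blocks $\cB_k=\{(k-1)d+1,\ldots,kd\}$. When block $k$ is complete, draw $i_k$ uniformly from $\cB_k$, independently of the past, and set
\begin{equation}\label{eq:newton}
H_k=H_{k-1}+d\,x_{i_k}x_{i_k}\tr,\qquad
u_k=u_{k-1}+H_k^{-1}\sum_{i\in\cB_k}x_i\,(y_i-x_i\tr u_{k-1}),
\end{equation}
starting from $H_0=\lambda I$ and $u_0=0$. Every sample enters the gradient, but only one per block enters the Hessian. A block therefore costs $O(d^2)$ operations, which we spread over the next $d$ rounds. We call this scheme fRLS-N. Adding a correction, computed by a slow sweep through the stored samples, gives a second scheme, fOLS-N.

Our main result is that fOLS-N tracks $\hat\theta_n$ with error $O(1/n)$ (Theorem~\ref{thm:main}). Up to logarithmic factors that do not involve $n$, the leading term is $d/(\mu n)$, so the earlier bound is essentially squared. We then show that a better rate in $n$ requires order $d^2$ operations per round, which is already enough to compute $\hat\theta_n$ exactly (Theorem~\ref{thm:lower}).

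Next we drop the eigenvalue condition. We prove that fRLS-N tracks the regularised least squares solution, in one pass and $O(d^2)$ memory, however the features are chosen (Theorem~\ref{thm:ridge}). We use it to build a variant of LinUCB whose regret has the same order as the standard bound, and whose cost per round is within a logarithmic factor of the cost of reading the arms (Theorem~\ref{thm:bandit}).

\paragraph{Related work.}
Iteration \eqref{eq:newton} is not new. Up to details, it is the streaming Newton method of \citet{gw} with batch size $d$ and Hessian sampling rate $1/d$; see also \citet{gps}. Those papers treat general losses with i.i.d.\ data and prove asymptotic efficiency. Variance reduction also reaches the statistical accuracy of the empirical minimiser on i.i.d.\ data \citep{frostig,daneshmand}. We instead need finite-time bounds far below the statistical accuracy, for features that may depend on the past iterates and coin tosses of the scheme.

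Two lines of work allow arbitrary streams. \citet{csvrg} minimise every prefix of a sum of strongly convex functions to accuracy $\epsilon$ with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients in total. A distance of $1/n$ corresponds to $\epsilon\approx n^{-2}$, which means about $n^{2/3}$ gradients per sample. Their lower bound concerns first-order methods and does not cover \eqref{eq:newton}. \citet{jpw} maintain a $(1+\epsilon)$-approximate minimiser of the residual norm under adaptive insertions in total time $\tilde O(nd+d^5\epsilon^{-4})$; see \citet{goranci} for recent progress on the underlying row sampling. When the noise has constant variance, this guarantee certifies a distance of order $\sqrt{\epsilon/\mu}$ only. \citet{jpw} also show that high accuracy needs $d^{2-o(1)}$ time per update, assuming the online matrix-vector conjecture. These works do not assume zero-mean noise. Like \citet{kpm}, we do.

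For linear bandits, \citet{ding} obtain cost linear in $d$ for stochastic contexts that satisfy a diversity condition. The sketching method of \citet{kuzborskij} allows arbitrary contexts, but its regret depends on the spectral tail of $A_n$. \citet{wen} control this tail by enlarging the sketch, so their cost returns to $d^2$ on data of full rank with a heavy tail. \citet{yang} keep the sketch small for a fixed arm set, with a regret that can grow polynomially in the number of arms.

We borrow several ideas. An occasional exact gradient at an old iterate is the device of SVRG \citep{svrg}, and pairing exact gradients with a sketched Hessian is that of \citet{pilanci}. Our potential argument follows the analysis of the online Newton step \citep{hazan}. The lower bound counts parameters, in the manner of \citet{winograd}. Our confidence widths use the idea of \citet{cn}, who answer adaptive queries from a fresh random part of a large sketch.

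%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Newton Steps for Online Least Squares}\label{sec:ols}

Iteration \eqref{eq:newton} evaluates the gradient of each block once, at an iterate that later becomes stale. To remove the error made on old blocks, fOLS-N computes the exact residual
\[
r_m=\sum_{i=1}^{md}x_i\,(y_i-x_i\tr u_m)\qquad\text{for } m=1,2,4,8,\ldots,
\]
one block at a time, as shown in Algorithm~\ref{alg:ols}.

\begin{algorithm}[h]
\caption{fOLS-N}\label{alg:ols}
\begin{algorithmic}
\State \textbf{Initialisation:} $u_0=w_0=0$ and $H_0^{-1}=\lambda^{-1}I$.
\For{stage $k=1,2,\ldots$, with its work divided evenly among the rounds of $\cB_{k+1}$}
\State \emph{Newton step.} Draw $i_k$. Compute $H_k^{-1}$ by Sherman--Morrison and $u_k$ by \eqref{eq:newton}.
\If{$k=1$}
\State Set $w_1=u_1$.
\Else
\State \emph{Sweep.} For the power of two $p$ with $p<k\le 2p$, add the terms $i\in\cB_{k-p}$ to the sum $r_p$.
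\State \emph{Correction.} For the power of two $m$ with $2m\le k<4m$, set $w_k=u_k+H_k^{-1}r_m$.
\EndIf
\EndFor
\State \textbf{Output after round $n$:} $\theta_n=w_{k(n)}$, where $k(n)=\max\{0,\lfloor n/d\rfloor-1\}$.
\end{algorithmic}
\end{algorithm}

The sum $r_m$ is finished in stage $2m$, so it is ready when needed. Each stage takes $O(d^2)$ arithmetic operations, and hence every round takes $O(d)$ in the worst case. Like fOLS-GD, the scheme stores the samples.

\paragraph{Results}
We write $\|\cdot\|$ for the Euclidean or operator norm and put $\|v\|_U^2=v\tr Uv$. The letter $C$ denotes an absolute constant that may change from line to line. The feature $x_n$ may depend on the entire past, including the internal state of the scheme. We assume that the following hold almost surely.
\begin{description}
\item[(A1)] $\|x_n\|\le1$ for all $n$.
\item[(A2)] $|\xi_n|\le1$, and $\xi_n$ has mean zero given $x_n$ and everything that precedes it.
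\item[(A3)] $A_n\succeq\mu nI$ for all $n\ge n_0$, where $\mu>0$ and $n_0$ are constants.
\end{description}
These are the assumptions that \citet{kpm} place on the data, except that the noise need not be i.i.d. Note that (A3) forces $n_0\ge d$. For $\delta\in(0,1)$ define
\begin{equation}\label{eq:beta}
\ell=\log\frac{20d}{\delta},\qquad
\beta_n=2\lambda\|\theta^*\|^2+32d\log\Big(1+\frac{n}{d\lambda}\Big)+48\ell .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and run fOLS-N with $\lambda=8d\ell$. For every $n\ge5n_0$,
\[
\E\|\theta_n-\hat\theta_n\|\le\frac{C\sqrt{d\ell\Lambda_n}}{\mu n}
\qquad\text{and}\qquad
P\Big(\|\theta_n-\hat\theta_n\|\le\frac{C\sqrt{d\ell\Lambda_n}}{\mu n}\Big)\ge1-\delta,
\]
where
\[
\Lambda_n=\Gamma+\ell+\frac{\lambda\beta_n}{\mu n},\qquad \Gamma=d\log\Big(1+\frac1{\mu d}\Big).
\]
\end{theorem}

\paragraph{Proof Sketch}
Let $e_k=u_k-\theta^*$ and $\Delta_k=H_k-A_{kd}$. Let $D_j$ be the sampled Hessian of block $j$ minus its true Hessian. The iteration telescopes to the exact identity
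\[
H_k(w_k-\hat\theta_{kd})=
\underbrace{\sum_{m<j\le k}D_je_{j-1}}_{\text{sampling error}}
+\underbrace{\Delta_me_m-\Delta_k(\hat\theta_{kd}-\theta^*)}_{\text{Hessian error}} .
\]
Each part of the Hessian error is a matrix of size $\sqrt n$ times a vector of size $1/\sqrt n$. The sampling error is a martingale, because $i_j$ is drawn after block $j$ is fixed. Its variance is at most $d$ times the sum of the squared prediction errors on blocks $m+1,\ldots,k$. A potential argument bounds this sum in terms of $\|e_m\|_{H_m}^2$ and $\log(\det H_k/\det H_m)$. Neither grows with $n$, the latter because $k<4m$. So the right side stays bounded while $H_k$ grows linearly. Finally, the target moves by $O(1/n)$ between times $kd$ and $n$. Appendix~\ref{app:main} gives the full proof.

\paragraph{Rates}
The last term of $\Lambda_n$, the only one that involves $\theta^*$, tends to zero. The error is therefore $O(1/n)$, with no factor $\log n$. In particular $\sqrt n(\theta_n-\theta^*)$ has the same limit law as $\sqrt n(\hat\theta_n-\theta^*)$ whenever the latter has one. The scheme needs $\delta$, but not $\mu$, $n_0$ or the horizon. For the bound in expectation one may take $\delta=1/2$.

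\paragraph{Dependence on $d$}
Put $\rho=\sqrt{d/(\mu n)}$. For bounded $\theta^*$, and up to logarithms, our bound is $\rho^2+\rho^3$. The bound of \citet{kpm} contains the term $\rho$. Thus the gain starts, up to logarithms, as soon as their bound falls below a constant.

\paragraph{Why the iteration must change}
No deterministic step sizes give fOLS-GD a root mean square error of $o(n^{-1/2})$. Take $d=1$, $x_i=1$, $\theta^*-\theta_0=1$ and independent uniform signs as noise. Its iterate is then $p_0\theta_0+\sum_{j=1}^np_jy_{\iota_j}$. Here the $\iota_j$ are independent and uniform on $\{1,\ldots,j\}$, and $p_0,\ldots,p_n$ are constants with sum one. The tracking error has mean $-p_0$, and its expected variance given the noise is $\sum_{j\ge1}p_j^2(1-1/j)$. For $n\ge2$, the coefficients of $\xi_1$ and $\xi_2$ in its conditional mean differ by $p_1$, which adds a variance of at least $p_1^2/2$. The mean squared error is thus at least $\frac12\sum_{j\ge0}p_j^2\ge1/(2n+2)$.

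%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound for Subquadratic Schemes}\label{sec:lower}

\paragraph{Background}
We work with algebraic computation trees \citep[see][]{bcs}. Before round $n$, a scheme may toss coins and do any computation on the past, free of charge. It then receives $(x_n,y_n)$ and performs a sequence of steps. Each step is a sign test or one of $+,-,\times,\div$, and never divides by zero. The operands, and the $d$ coordinates of the output $\theta_n$, are inputs, earlier results or real constants prepared in advance. Let $T_n$ be the number of steps in round $n$. The model covers fOLS-GD, fOLS-N and the Sherman--Morrison update.

\paragraph{Results}
The next theorem needs no complexity conjecture.

\begin{theorem}\label{thm:lower}
Let $d\ge3$ and $T=\binom d2-2$. There is a sequence of independent samples that satisfies (A1)--(A3) with $\mu=1/(128d)$ and $n_0=d$ and has the following property. For every $\alpha>0$ there is $c>0$ such that every scheme satisfies
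\[
\limsup_{n\to\infty}P\big(T_n\le T\ \text{ and }\ \|\theta_n-\hat\theta_n\|\le c/n\big)\le\alpha .
\]
\end{theorem}

\begin{proof}
Call a rational map $f:\R^d\to\R^d$ \emph{short} if $f=ag+b$, where $a\in\R$, $b\in\R^d$, and $g$ is computed by a program with no tests and at most $T$ arithmetic steps.

\emph{Jacobians of short maps.} A step on two constants can be replaced by a constant, so we may assume that the steps use at most $T$ constants. Apart from the values of the constants, there are finitely many programs. Constant outputs and the vector $b$ do not affect the Jacobian $Df(x)$. For each program, $Df(x)$ is therefore a rational function of $a$, $x$ and at most $T$ constants. These are at most $1+d+T<d(d+1)/2$ variables, so the entries of $Df(x)$ on and above the diagonal are algebraically dependent. Multiplying one relation for each program gives a nonzero polynomial $\Pi$ in those entries such that
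\[
\Pi(Df(x))=0\quad\text{for every short $f$ and every $x$ at which its program is defined.}
\]

\emph{Short maps cannot approximate a generic linear map.} Let $W$ be symmetric with $\Pi(W)\neq0$, and let $\pi$ be a probability law on $\R^d$ with a density. We claim that
\begin{equation}\label{eq:short}
\sup_{f\text{ short}}\pi\{x:\|f(x)-Wx\|\le c\}\to0\qquad\text{as }c\to0 .
\end{equation}
Otherwise there are short maps $f_i$, numbers $c_i\to0$ and sets $U_i$ with $\inf_i\pi(U_i)>0$, such that $\|f_i(x)-Wx\|\le c_i$ on $U_i$. Write $f_i(x)-Wx=p_i(x)/q_i(x)$, where $p_i$ is a vector polynomial and $q_i$ a nonzero scalar polynomial, with degrees bounded in terms of $d$. Scale the joint coefficient vector of $(p_i,q_i)$ to unit length, and pass to a subsequence converging to $(p,q)\ne0$.

The set of points that lie in infinitely many $U_i$ has positive measure. At almost all of them $\|p_i(x)\|\le c_i|q_i(x)|$ infinitely often, and so $p(x)=0$. Hence $p$ is the zero polynomial and $q$ is not. Choose $x$ with $q(x)\ne0$ at which all the countably many programs are defined. The quotient rule gives $Df_i(x)\to W$. This forces $\Pi(W)=0$, a contradiction.

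\emph{The samples.} Let $\theta^*=0$ and let the $y_n=\xi_n$ be independent uniform signs. Let $b_1,\ldots,b_d$ be the standard basis. Independently, draw $z_n$ uniformly from the ball of radius $1/(4\sqrt d)$ around $b_j/2$, where $j\equiv n\pmod d$. Put $x_n=\Sigma^{1/2}z_n$, where $I/4\prec\Sigma\prec I$. Then (A1) and (A2) hold. The $z_i$ of one block form a matrix within $1/4$ of $I/2$ in operator norm. So $A_n\succeq\lfloor n/d\rfloor I/64$, which gives (A3).

By the strong law, almost surely $\hat\theta_n\to0$ and $A_n/n\to\sigma^2\Sigma$, where $\sigma>0$ depends only on $d$. As $\Sigma$ varies, $W=(\sigma^2\Sigma)^{-1}$ covers an open set of symmetric matrices. Fix $\Sigma$ so that $\Pi(W)\ne0$. Since $\hat\theta_n-\hat\theta_{n-1}=A_n^{-1}x_n(y_n-x_n\tr\hat\theta_{n-1})$, we have
\[
ny_n(\hat\theta_n-\hat\theta_{n-1})-Wx_n\to0\quad\text{almost surely.}
\]
Outside an event of probability $o(1)$, the inequality $\|\theta_n-\hat\theta_n\|\le c/n$ thus implies
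\[
\|ny_n(\theta_n-\hat\theta_{n-1})-Wx_n\|\le2c .
\]
Condition on the past, the coins and $y_n$. At most $3^T$ computation paths have length at most $T$, and on each of them $ny_n(\theta_n-\hat\theta_{n-1})$ is a short map of $x_n$. The conditional law of $x_n$ is one of $d$ fixed laws with densities. By \eqref{eq:short}, we can choose $c$, independently of the scheme, so that each path contributes probability at most $3^{-T}\alpha$.
\end{proof}

Amortisation does not help. If the average expected cost per round is eventually at most $T/3$, then $P(T_n\le T)\ge1/2$ for infinitely many $n$. Taking $\alpha=1/4$ gives $\limsup_n n\,\E\|\theta_n-\hat\theta_n\|\ge c/4$. The constant $c$ depends on $d$ and is not explicit, so the theorem settles the rate in $n$ only.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Newton Steps for Regularised Least Squares}\label{sec:ridge}

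Without (A3) the OLS estimate may not exist, and we track instead
\[
\tilde\theta_n=V_n^{-1}\sum_{i=1}^nx_iy_i,\qquad V_n=\lambda I+A_n .
\]
The scheme fRLS-N runs only the Newton step of Algorithm~\ref{alg:ols} and outputs $u_{k(n)}$. It discards each block after use, so it needs $O(d^2)$ memory.

\begin{theorem}\label{thm:ridge}
Assume (A1) and (A2), and let $\lambda\ge8d\ell$. Fix $n\ge d$ and $\nu\ge\lambda$. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item[(i)] $\|u_j-\theta^*\|_{H_j}^2\le\beta_n$ for all $j\le k(n)$;
\item[(ii)] if $V_n\succeq\nu I$, which is always true for $\nu=\lambda$, then
$\|u_{k(n)}-\tilde\theta_n\|_{V_n}\le C\sqrt{d\ell\beta_n/\nu}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:ridge}.

\paragraph{Discussion}
The radius $\sqrt{\beta_n}$ has the order of the usual confidence radius for $\tilde\theta_n$ \citep{aps}. Part (ii) says that the tracking error is an $O(\sqrt{d\ell/\nu})$ fraction of that radius. The Euclidean error is at most $C\sqrt{d\ell\beta_n}/\nu$. The scheme does not know $\nu$, so it benefits from any curvature that the data happen to provide. Under (A3) we may take $\nu=\lambda+\mu n$ and obtain error $O(\sqrt{\log n}/n)$ in a single pass.

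Relative to the average loss, our penalty is of order $\lambda/n$. The scheme fRLS-GD uses a penalty that decays more slowly, and \citet{kpm} explain that the resulting drift obstructs their analysis. We make no claim about fRLS-GD itself.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Linear Bandits with Newton Steps}\label{sec:bandit}

\paragraph{Background for LinUCB}
In round $n$ an agent is shown a set $\cD_n$ of at most $K$ vectors in the unit ball. It picks $x_n\in\cD_n$ and earns $y_n$. The set may depend on the whole past, including the agent's earlier coin tosses. The regret after $N$ rounds is
\[
\mathcal R_N=\sum_{n=1}^N\max_{x\in\cD_n}(x-x_n)\tr\theta^* .
\]
LinUCB \citep{li} maximises $x\tr\tilde\theta_{n-1}$ plus a multiple of the width $\|x\|_{V_{n-1}^{-1}}$. Its regret is $O(d\sqrt N\log(N/\delta))$ with probability $1-\delta$ \citep{aps}, and a round costs $O(Kd^2)$ operations.

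\paragraph{Tracking the UCBs}
We replace $(\tilde\theta,V)$ by $(u,H)$. It remains to estimate $\|x\|_{H_k^{-1}}$ cheaply. Draw once a $J\times d$ matrix $G$ of independent standard Gaussians, and set $R_0=G/\sqrt\lambda$. In stage $k$, put $v=\sqrt d\,x_{i_k}$ and $a=v\tr H_{k-1}^{-1}v$, and apply the classical square-root update of Potter:
\begin{equation}\label{eq:potter}
R_k=R_{k-1}-\gamma\,(R_{k-1}v)(H_{k-1}^{-1}v)\tr,\qquad \gamma=\frac1{1+a+\sqrt{1+a}} .
\end{equation}
This costs $O(Jd)$ operations per stage. In each round, Algorithm~\ref{alg:ucb} estimates the widths from a few freshly chosen rows of $R_k$.

\begin{algorithm}[h]
\caption{fLinUCB-N}\label{alg:ucb}
\begin{algorithmic}
\State \textbf{Input:} $\lambda$, $\beta$, $J$ and an odd integer $q$.
\For{$n=1,\ldots,N$}
\State Observe $\cD_n$. Let $k=k(n-1)$ be the last completed stage.
\State Draw $q$ rows $g_1\tr,\ldots,g_q\tr$ of $R_k$, uniformly with replacement.
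\State For $x\in\cD_n$ set $\mathrm{UCB}(x)=x\tr u_k+3\sqrt\beta\,\operatorname{median}(|g_1\tr x|,\ldots,|g_q\tr x|)$.
\State Play a maximiser $x_n$ of $\mathrm{UCB}$ and observe $y_n$.
\State On a working copy, do this round's share of the updates \eqref{eq:newton} and \eqref{eq:potter}.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Results}
For simplicity we round the horizon $N$ up to a multiple of $d$.

\begin{theorem}\label{thm:bandit}
Assume (A2) and $\|\theta^*\|\le1$. Let $\lambda=8d\ell$, and let $\beta$ be $\beta_N$ with $\|\theta^*\|$ replaced by $1$. Let $J=\lceil C(d+\log(1/\delta))\rceil$, and let $q$ be the least odd integer above $50\log(2KN/\delta)$. With probability at least $1-3\delta$, fLinUCB-N satisfies
\[
\mathcal R_N\le\tfrac32\beta\sqrt N=O\big(d\sqrt N\log(N/\delta)\big).
\]
After an initialisation of cost $O(Jd)$, every round takes $O(Kd\log(2KN/\delta))$ operations.
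\end{theorem}

\begin{proof}
A round costs $O(Kqd+J)$, which gives the last claim.

We first show that $R_k=GO_k$ for a square matrix $O_k$ with $O_k\tr O_k=H_k^{-1}$. This holds for $k=0$. Given $O_{k-1}$, let $p=O_{k-1}v$, so that $\|p\|^2=a$. Then \eqref{eq:potter} corresponds to $O_k=(I-\gamma pp\tr)O_{k-1}$. Since $1-\gamma a=(1+a)^{-1/2}$, we have $(I-\gamma pp\tr)^2=I-pp\tr/(1+a)$. The Sherman--Morrison formula completes the induction.

For a class of VC dimension $h$, a sample of size $C(h+\log(1/\delta))/\epsilon^2$ estimates all probabilities to within $\epsilon$, with probability $1-\delta$ \citep[Theorem 6.8]{ssbd}. Apply this to half-spaces and the rows $g\tr$ of $G$, with $\epsilon=0.02$. A standard Gaussian has modulus below $1/3$ with probability less than $0.27$, and modulus at least $1$ with probability less than $0.32$. So, simultaneously for all $z\ne0$, at most $0.4J$ rows have $|g\tr z|<\|z\|/3$ and at most $0.4J$ rows have $|g\tr z|\ge\|z\|$.

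Take $z=O_kx$. The rows used in round $n$ are drawn after $\cD_n$ and $O_k$ are fixed. By Hoeffding's inequality, the median for an arm $x$ lies between $\frac13\|x\|_{H_k^{-1}}$ and $\|x\|_{H_k^{-1}}$, except with conditional probability $2e^{-q/50}$. A union bound over rounds and arms costs a further $\delta$.

Now apply Proposition~\ref{prop:energy}(b) of the appendix to blocks $1,\ldots,N/d$ with $B=\beta$. Its condition holds by \eqref{eq:start}. With probability at least $1-\delta$, it gives $\|u_j-\theta^*\|_{H_j}^2\le\beta$ for all $j\le N/d$, and
\[
\sum_{j\le N/d}\ \sum_{n\in\cB_j}\|x_n\|_{H_{j-1}^{-1}}^2\le4d\log\Big(1+\frac N{d\lambda}\Big)+2\ell\le\frac\beta8 .
\]
On these three events every $x\in\cD_n$ satisfies
\[
x\tr\theta^*\le\mathrm{UCB}(x)\le x\tr\theta^*+4\sqrt\beta\,\|x\|_{H_k^{-1}} ,
\]
so the regret in round $n$ is at most $4\sqrt\beta\|x_n\|_{H_k^{-1}}$. If $n\in\cB_j$, then $k=\max\{0,j-2\}$ and $H_{j-1}\preceq H_k+dI\preceq\frac98H_k$. The Cauchy--Schwarz inequality gives
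\[
\mathcal R_N\le4\sqrt{\beta N\cdot\tfrac98\cdot\tfrac\beta8}=\tfrac32\beta\sqrt N.\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Under strong convexity, $O(d)$ operations per sample suffice to track the least squares solution at rate $1/n$, and a faster rate needs order $d^2$ operations. Without strong convexity, the same Newton iteration tracks the regularised solution and gives a version of LinUCB that runs in nearly linear time. We have not determined the best dependence on $d$ and $\mu$ in Theorem~\ref{thm:main}. We also do not know whether the factor $\sqrt{\log n}$ in the one-pass bound can be removed with $O(d^2)$ memory. All our operation counts assume exact real arithmetic.

\appendix
\section*{Appendix}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

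The proof has three steps. The first two use only (A1), (A2) and $\lambda\ge8d\ell$.
\begin{description}
\item[Step 1] Proposition~\ref{prop:hessian} compares the sampled Hessian with the true one.
\item[Step 2] Proposition~\ref{prop:energy} bounds the iterates and the sampling error.
\item[Step 3] We insert both bounds into an exact formula for the tracking error.
\end{description}

Let $\cG_j^-$ and $\cG_j$ be the histories just before and just after the draw of $i_j$. This draw takes place between rounds $jd$ and $jd+1$. Let $\cG_0$ be the history before round $1$. Define
\begin{gather*}
S_j=\sum_{i\in\cB_j}x_ix_i\tr,\qquad \hat S_j=d\,x_{i_j}x_{i_j}\tr,\qquad D_j=\hat S_j-S_j,\qquad F_k=\sum_{j\le k}D_j=H_k-V_{kd},\\
\eta_j=\sum_{i\in\cB_j}x_i\xi_i,\qquad Z_n=\sum_{i\le n}x_i\xi_i,\qquad e_j=u_j-\theta^*,\qquad M_{m,k}=\sum_{m<j\le k}D_je_{j-1}.
\end{gather*}
Both $S_j$ and $\hat S_j$ lie between $0$ and $dI$. Hence
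\begin{equation}\label{eq:D}
\|D_j\|\le d,\qquad\E[D_j\mid\cG_j^-]=0,\qquad\E[D_j^2\mid\cG_j^-]\preceq\E[\hat S_j^2\mid\cG_j^-]\preceq dS_j .
\end{equation}
By \eqref{eq:newton}, $H_je_j=H_je_{j-1}+\eta_j-S_je_{j-1}=H_{j-1}e_{j-1}+\eta_j+D_je_{j-1}$. Summing over $j$ gives
\begin{equation}\label{eq:telescope}
H_ke_k=Z_{kd}-\lambda\theta^*+M_{0,k}.
\end{equation}

We use Ville's maximal inequality for nonnegative supermartingales, and three other known facts.
\begin{description}
\item[(F1)] Fix times $a<b$, and put $\eta=Z_b-Z_a$ and $S=A_b-A_a$. Let the vector $v$ and the matrix $U\succ0$ be determined by the history before round $a+1$. Conditionally on that history,
\[
\E\exp\big(v\tr\eta-\tfrac12\|v\|_S^2\big)\le1,\qquad
\E\,\frac{\exp\big(\frac12\|\eta\|_{(U+S)^{-1}}^2\big)}{\sqrt{\det(I+U^{-1}S)}}\le1 .
\]
The first bound follows from Hoeffding's lemma, applied round by round. The second follows by averaging the first over $v\sim N(0,U^{-1})$ \citep{aps}.
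\item[(F2)] If $U$ is a fixed symmetric matrix and $X$ is a bounded random one, then $\E\Tr\exp(U+X)\le\Tr\exp(U+\log\E\exp X)$. This is a consequence of Lieb's concavity theorem \citep{tropp}.
\item[(F3)] Consider a martingale in $\R^d$ that starts at zero and has increments of norm at most $\rho$. With probability at least $1-(d+1)e^{-\ell}$, its norm is at most $\sqrt{2\sigma^2\ell}+2\rho\ell/3$ whenever the conditional second moments of the increments so far sum to at most $\sigma^2$. This is the matrix Freedman inequality for $d\times1$ matrices \citep[Corollary 1.3]{tropp}.
\end{description}

\subsection*{Step 1: The sampled Hessian}

We measure the deviation of the Hessian by one random factor $\kappa$, which serves for both bounds of the theorem.

\begin{proposition}\label{prop:hessian}
Fix $\nu\ge\lambda$. There are $\cG_k$-measurable variables $\kappa_k\ge1$ such that $\kappa=\sup_k\kappa_k$ satisfies $P(\kappa>z)\le2de^{-z\ell}$ for all $z\ge1$, and such that, whenever $V_{kd}\succeq\nu I$,
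\[
\pm F_k\preceq\kappa_k\sqrt{8d\ell/\nu}\;V_{kd}\qquad\text{and}\qquad V_{kd}\preceq5\kappa_k^2H_k .
\]
\end{proposition}

\begin{proof}
Put $\epsilon=\sqrt{2d\ell/\nu}\le1/2$ and $a=\epsilon/d$. Since $e^z\le1+z+z^2$ for $|z|\le1$, \eqref{eq:D} gives
\[
\log\E[\exp(\pm aD_j)\mid\cG_j^-]\preceq a^2dS_j=a\epsilon S_j .
\]
The matrix $A_{jd}$ is $\cG_j^-$-measurable. By (F2) and the monotonicity of the trace exponential, each of the two processes $\Tr\exp(\pm aF_k-a\epsilon A_{kd})$ is a supermartingale that starts at $d$. Let $\kappa_k$ be the least $z\ge1$ for which, with both signs,
\[
\pm F_k\preceq\epsilon A_{kd}+(z\ell/a)I=\epsilon A_{kd}+(z\epsilon\nu/2)I .
\]
If $\kappa>z\ge1$, one of the supermartingales exceeds $e^{z\ell}$ at some time. Ville's inequality gives the tail bound.

Now let $V=V_{kd}\succeq\nu I$. Then $\pm F_k\preceq\epsilon(1+\kappa_k/2)V\preceq2\epsilon\kappa_kV$, which is the first claim. Next, $H_k=V+F_k\succeq V/2-(\kappa_k\epsilon\nu/2)I$, and
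\[
\kappa_k\epsilon\nu\le\nu/2+\kappa_k^2\epsilon^2\nu/2\le\nu/2+\kappa_k^2\lambda/8 .
\]
Since $H_k\succeq\lambda I$, we get $V\preceq2H_k+V/2+\kappa_k^2H_k/8$. The second claim follows.
\end{proof}

\subsection*{Step 2: The iterates and the sampling error}

Put
\[
\Phi_j=\|e_j\|_{H_j}^2,\qquad\tau_j=\sum_{i\in\cB_j}\|x_i\|_{H_{j-1}^{-1}}^2,\qquad L_{m,k}=\log\frac{\det H_k}{\det H_m}.
\]
We have $\Tr H_k\le d(\lambda+k)$. For $kd\le n$, the inequality of arithmetic and geometric means therefore gives
\begin{equation}\label{eq:start}
\Phi_0=\lambda\|\theta^*\|^2,\qquad L_{0,k}\le d\log\Big(1+\frac n{d\lambda}\Big),\qquad 2\Phi_0+32L_{0,k}+48\ell\le\beta_n .
\end{equation}

\begin{proposition}\label{prop:energy}
Fix $0\le m\le k$.
\begin{enumerate}
\item[(a)] $\E[\|M_{m,k}\|^2\mid\cG_m]\le2d\,\big(\Phi_m+4\,\E[L_{m,k}\mid\cG_m]\big)$.
\item[(b)] Fix $B>0$. There is an event of probability at least $1-(d+5)e^{-\ell}$ on which $\sum_{m<j\le k}\tau_j\le4L_{m,k}+2\ell$, and on which the condition $2\Phi_m+32L_{m,k}+48\ell\le B$ implies
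\[
\max_{m\le j\le k}\Phi_j\le B\qquad\text{and}\qquad\|M_{m,k}\|\le4\sqrt{d\ell B}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $q_j=\|e_{j-1}\|_{S_j}^2$, $\hat q_j=\|e_{j-1}\|_{\hat S_j}^2$ and $\hat\tau_j=d\|x_{i_j}\|_{H_{j-1}^{-1}}^2$. Write $Q_h=\sum_{m<j\le h}q_j$. Given $\cG_j^-$, the means of $\hat q_j$ and $\hat\tau_j$ are $q_j$ and $\tau_j$. Since $\hat\tau_j\le1$ and $\det H_j=(1+\hat\tau_j)\det H_{j-1}$,
\begin{equation}\label{eq:logdet}
\sum_{m<j\le k}\hat\tau_j\le2L_{m,k}.
\end{equation}
Substituting $e_j=e_{j-1}+H_j^{-1}(\eta_j-S_je_{j-1})$ into $\Phi_j$ gives
\[
\Phi_j=\Phi_{j-1}+\hat q_j-2q_j+2e_{j-1}\tr\eta_j+\|\eta_j-S_je_{j-1}\|_{H_j^{-1}}^2 .
\]
Also $\|S_je_{j-1}\|_{H_j^{-1}}^2\le dq_j/\lambda\le q_j/8$. Hence
\begin{equation}\label{eq:energy}
\Phi_j\le\Phi_{j-1}+\hat q_j-\tfrac74q_j+2e_{j-1}\tr\eta_j+2\|\eta_j\|_{H_{j-1}^{-1}}^2 .
\end{equation}

\emph{Bound in expectation.} All variables here are bounded for fixed $k$. Given $\cG_{j-1}$, assumption (A2) shows that $e_{j-1}\tr\eta_j$ has mean zero, and that the mean of $\|\eta_j\|_{H_{j-1}^{-1}}^2$ is at most that of $\tau_j$. Summing \eqref{eq:energy} and using \eqref{eq:logdet}, we obtain
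\[
\tfrac34\E[Q_k\mid\cG_m]\le\Phi_m+4\,\E[L_{m,k}\mid\cG_m].
\]
By \eqref{eq:D}, the vectors $D_je_{j-1}$ are martingale differences with $\E[\|D_je_{j-1}\|^2\mid\cG_j^-]\le dq_j$. This proves (a).

\emph{High-probability bound.} Put $b=dB/\lambda$. We claim that each of the four variables
\[
\tfrac14e_{j-1}\tr\eta_j-\tfrac1{32}q_j,\qquad
\tfrac14\|\eta_j\|_{H_{j-1}^{-1}}^2-\tfrac12\tau_j,\qquad
\tfrac12\tau_j-\hat\tau_j,\qquad
\frac{\min(\hat q_j,b)-\frac54q_j}{4b}
\]
has exponential moment at most one given $\cG_{j-1}$. For the first, use (F1) with $v=e_{j-1}/4$. For the second, use (F1) with $U=H_{j-1}$, noting that $U+S_j\preceq2U$ and $\log\det(I+U^{-1}S_j)\le\tau_j$. For the last two, condition on $\cG_j^-$ and use $e^{-z}\le1-z/2$ and $e^{z/4}\le1+5z/16$ for $z\in[0,1]$.

Apply Ville's inequality four times, and use \eqref{eq:logdet} and $4b\ell\le B/2$. With probability at least $1-4e^{-\ell}$, the following hold for all $m\le h\le k$, the sums being over $m<j\le h$:
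\begin{align*}
2\sum e_{j-1}\tr\eta_j&\le\tfrac14Q_h+8\ell,&
2\sum\|\eta_j\|_{H_{j-1}^{-1}}^2&\le4\sum\tau_j+8\ell,\\
\sum\tau_j&\le4L_{m,k}+2\ell,&
\sum\min(\hat q_j,b)&\le\tfrac54Q_h+B/2 .
\end{align*}
Work on this event, and suppose that $2\Phi_m+32L_{m,k}+48\ell\le B$. Then $\Phi_m\le B$. If $\Phi_m,\ldots,\Phi_{h-1}\le B$, then $\hat q_j\le d\Phi_{j-1}/\lambda\le b$ for $m<j\le h$, so the truncation at $b$ has no effect. Summing \eqref{eq:energy} now gives
\[
\Phi_h+\tfrac14Q_h\le\Phi_m+16L_{m,k}+24\ell+B/2\le B .
\]
By induction, $\Phi_h\le B$ for all $m\le h\le k$, and $Q_k\le4B$.

Finally, apply (F3) to the increments $D_je_{j-1}\mathbf 1\{\Phi_{j-1}\le B\}$, $j>m$, in the filtration $(\cG_{j+1}^-)_j$. Take $\rho=d\sqrt{B/\lambda}$ and $\sigma^2=4dB$. In the situation just described, the increments up to time $k$ sum to $M_{m,k}$, and their conditional second moments sum to at most $dQ_k\le\sigma^2$. Outside a further event of probability $(d+1)e^{-\ell}$, we therefore have
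\[
\|M_{m,k}\|\le\sqrt{8d\ell B}+\tfrac23d\ell\sqrt{B/\lambda}\le4\sqrt{d\ell B}.\qedhere
\]
\end{proof}

\subsection*{Step 3: Derivation of the rates}

Now assume (A3), $\lambda=8d\ell$ and $n\ge5n_0$. Let $k=k(n)$, which is at least $4$, and let $m$ be the power of two with $2m\le k<4m$. Put $s=md$ and $t=kd$. Since $n<(k+2)d\le5s$, we have
\[
n_0\le n/5<s\le t<4s,\qquad 0\le n-t<2d .
\]
Apply Proposition~\ref{prop:hessian} with $\nu=\lambda+\mu s$, so that $V_t\succeq V_s\succeq\nu I$. Recall that $\Delta_j=H_j-A_{jd}=\lambda I+F_j$. For $j\in\{m,k\}$ we have $\lambda I\preceq\sqrt{\lambda/\nu}\,V_{jd}$. So for these $j$ and every vector $v$,
\begin{equation}\label{eq:relative}
\|\Delta_jv\|_{V_{jd}^{-1}}\le2\kappa_j\sqrt{\lambda/\nu}\,\|v\|_{V_{jd}},\qquad
H_j^{-1}\preceq5\kappa_j^2V_{jd}^{-1}\preceq(5\kappa_j^2/\nu)I .
\end{equation}

\paragraph{The noise terms.}
For $h\in\{s,t\}$ let $X_h=\|Z_h\|_{A_h^{-1}}^2=\|\hat\theta_h-\theta^*\|_{A_h}^2$. Use (F1) with $U=\mu hI$. Here $U+A_h\preceq2A_h$ and $\log\det(I+U^{-1}A_h)\le\Gamma$, so $\E\exp(X_h/4)\le\exp(\Gamma/2)$. Consequently
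\begin{equation}\label{eq:X}
\E X_h\le2\Gamma,\qquad P(X_h>2\Gamma+4\ell)\le e^{-\ell}.
\end{equation}
For $\zeta=Z_n-Z_t$, orthogonality of the increments and (F3) give
\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2\le2d,\qquad P(\|\zeta\|>3\ell\sqrt d)\le(d+1)e^{-\ell}.
\end{equation}

\paragraph{A pathwise bound.}
We have $r_m=Z_s-A_se_m$. By \eqref{eq:telescope}, $H_ke_k=H_me_m+Z_t-Z_s+M_{m,k}$. Adding these gives
\[
H_k(w_k-\theta^*)=Z_t+M_{m,k}+\Delta_me_m .
\]
The vector $\hat e=\hat\theta_t-\theta^*$ satisfies $H_k\hat e=Z_t+\Delta_k\hat e$. Subtracting, we get
\begin{equation}\label{eq:identity}
H_k(w_k-\hat\theta_t)=M_{m,k}+\Delta_me_m-\Delta_k\hat e .
\end{equation}
We bound the three terms using \eqref{eq:relative}, $V_t\succeq V_s$ and $V_t\preceq(\nu/(\mu s))A_t$:
\[
\|M_{m,k}\|_{V_t^{-1}}\le\frac{\|M_{m,k}\|}{\sqrt\nu},\qquad
\|\Delta_me_m\|_{V_t^{-1}}\le2\kappa^2\sqrt{\frac{5\lambda\Phi_m}\nu},\qquad
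\|\Delta_k\hat e\|_{V_t^{-1}}\le2\kappa\sqrt{\frac{\lambda X_t}{\mu s}} .
\]
Moreover, \eqref{eq:relative} gives $\|H_k^{-1}v\|\le\|H_k^{-1}\|^{1/2}\|v\|_{H_k^{-1}}\le5\kappa^2\nu^{-1/2}\|v\|_{V_t^{-1}}$ for every $v$.

For the drift of the target, put $S=A_n-A_t$. Then $A_n(\hat\theta_n-\hat\theta_t)=\zeta-S\hat e$. Since $0\preceq S\preceq A_n$ and $\|S\|\le2d$, we have $\|S\hat e\|_{A_n^{-1}}^2\le\|\hat e\|_S^2\le2dX_t/(\mu t)$. Thus
\[
\|\hat\theta_n-\hat\theta_t\|\le\frac{\|\zeta\|+\sqrt{2dX_t}}{\mu t}.
\]
Combine these estimates with \eqref{eq:identity}, and recall that $\theta_n=w_k$ and $\nu\ge\mu s\ge\mu n/5$. This gives
\begin{equation}\label{eq:pathwise}
\|\theta_n-\hat\theta_n\|\le\frac{C\kappa^4}{\mu n}\,\Xi,\qquad
\Xi=\|M_{m,k}\|+\sqrt{\lambda\Phi_m}+\sqrt{\lambda X_t}+\|\zeta\| .
\end{equation}

We will apply Proposition~\ref{prop:energy} from time $m$, so we need bounds on $\Phi_m$ and $L_{m,k}$ that do not grow with $n$. Since $\Phi_m=\|H_me_m\|_{H_m^{-1}}^2$, \eqref{eq:telescope} and \eqref{eq:relative} give
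\begin{equation}\label{eq:Y}
\Phi_m\le15\kappa_m^2Y,\qquad Y=X_s+\frac{\lambda^2\|\theta^*\|^2+\|M_{0,m}\|^2}{\mu s}.
\end{equation}
Here $\lambda^2\|\theta^*\|^2\le\lambda\beta_n/2$. Also $\Tr(H_k-H_m)\le t-s\le3s$, and so, by \eqref{eq:relative} and Bernoulli's inequality,
\begin{equation}\label{eq:L}
L_{m,k}\le d\log\Big(1+\frac{\Tr(H_m^{-1}(H_k-H_m))}d\Big)\le d\log\Big(1+\frac{15\kappa_m^2}{\mu d}\Big)\le15\kappa_m^2\Gamma .
\end{equation}

\paragraph{High-probability bound.}
Intersect the following events:
\begin{itemize}
\item $\kappa=1$;
\item $X_s,X_t\le2\Gamma+4\ell$ and $\|\zeta\|\le3\ell\sqrt d$;
\item the event of Proposition~\ref{prop:energy}(b) for the pair $(0,m)$, with $B=\beta_n$;
\item the event of Proposition~\ref{prop:energy}(b) for the pair $(m,k)$, with $B=900\Lambda_n$.
\end{itemize}
The total failure probability is at most $(5d+13)e^{-\ell}\le\delta$. On the intersection, \eqref{eq:start} gives $\|M_{0,m}\|^2\le16d\ell\beta_n=2\lambda\beta_n$, and so $Y\le13\Lambda_n$. By \eqref{eq:Y} and \eqref{eq:L}, $\Phi_m\le195\Lambda_n$ and $2\Phi_m+32L_{m,k}+48\ell\le900\Lambda_n$. Hence $\|M_{m,k}\|\le120\sqrt{d\ell\Lambda_n}$. Every term of $\Xi$ is now at most $C\sqrt{d\ell\Lambda_n}$, and \eqref{eq:pathwise} gives the claim.

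\paragraph{Bound in expectation.}
Proposition~\ref{prop:energy}(a) and \eqref{eq:start} give $\E\|M_{0,m}\|^2\le d\beta_n$. With \eqref{eq:X}, this yields $\E Y\le C\Lambda_n$. Since $\kappa_m$ is $\cG_m$-measurable, Proposition~\ref{prop:energy}(a), \eqref{eq:Y} and \eqref{eq:L} give
\[
\E\big[\kappa_m^{-2}\|M_{m,k}\|^2\big]\le2d\,(15\,\E Y+60\Gamma)\le Cd\Lambda_n .
\]
Together with \eqref{eq:X}, \eqref{eq:zeta} and \eqref{eq:Y}, this shows that $\E[\kappa_m^{-2}\Xi^2]\le Cd\ell\Lambda_n$. By Proposition~\ref{prop:hessian}, $P(\kappa>z)\le e^{1-z}$ for $z\ge1$, so $\E\kappa^{10}\le C$. The Cauchy--Schwarz inequality gives
\[
\E[\kappa^4\Xi]\le(\E\kappa^{10})^{1/2}\big(\E[\kappa_m^{-2}\Xi^2]\big)^{1/2}\le C\sqrt{d\ell\Lambda_n}.
\]
Inserting this into \eqref{eq:pathwise} completes the proof. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:ridge}}\label{app:ridge}

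Put $k=k(n)$, $t=kd$, $S=A_n-A_t$ and $\zeta=Z_n-Z_t$. Apply Proposition~\ref{prop:hessian} at the level $\nu'=\max\{\lambda,3\nu/4\}$, and Proposition~\ref{prop:energy}(b) to the pair $(0,k)$ with $B=\beta_n$. The bound \eqref{eq:zeta} also holds here, since it does not use (A3). By \eqref{eq:start}, with probability at least $1-(4d+6)e^{-\ell}\ge1-\delta$,
\[
\kappa=1,\qquad\max_{j\le k}\Phi_j\le\beta_n,\qquad\|M_{0,k}\|\le4\sqrt{d\ell\beta_n},\qquad\|\zeta\|\le3\ell\sqrt d\le\sqrt{d\ell\beta_n}.
\]
This includes (i).

For (ii), suppose that $V_n\succeq\nu I$. Since $\|S\|\le2d\le\nu/4$, we have $V_t\succeq\nu'I$. Now $V_n=H_k-F_k+S$ and $V_n(\tilde\theta_n-\theta^*)=Z_n-\lambda\theta^*$. So \eqref{eq:telescope} gives
\[
V_n(u_k-\tilde\theta_n)=M_{0,k}+Se_k-\zeta-F_ke_k .
\]
We have $\|Se_k\|\le2d\sqrt{\beta_n/\lambda}\le\sqrt{d\beta_n}$. Each of the first three terms therefore has $V_n^{-1}$-norm at most $4\sqrt{d\ell\beta_n/\nu}$. For the last term, Proposition~\ref{prop:hessian} gives
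\[
\|F_ke_k\|_{V_n^{-1}}\le\|F_ke_k\|_{V_t^{-1}}\le\sqrt{8d\ell/\nu'}\,\|e_k\|_{V_t}\le\sqrt{40d\ell\beta_n/\nu'} .
\]
Adding the four bounds proves (ii). \qed

\end{document}
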